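# A SHORT PROOF OF BOOTSTRAP CONSISTENCY FOR CURVES WITH A JUMP

Claude

*Autonomous unpublished manuscript*

## Abstract

Gijbels, Hall and Kneip (2004) locate a jump in a regression curve by a kernel search followed by local least squares. They outlined proofs that the error in the estimated index converges in distribution to the minimiser of a two-sided random walk, and that the residual bootstrap estimates this distribution consistently. We give a short, complete proof of both results, based on the fact that a small change in the slopes of the walk does not move its minimiser. We assume a single jump of fixed size, regular or random design, independent and identically distributed errors with more than two moments, and bandwidths that do not shrink too quickly. We also assume that the minimiser is almost surely unique, as it is for continuous errors. An example shows that uniqueness cannot be dropped from the first result.

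*Keywords:* Bootstrap; change point; coupling; discontinuity; kernel methods; nonparametric regression; random walk

2020 Mathematics Subject Classification: Primary 62G09; Secondary 62G15, 62G20

## 1. Introduction

When a curve with a jump is observed with noise at design points $X_1<\dots<X_n$, locating the jump amounts to finding the index $i_0$ of the last design point before it. Gijbels, Hall and Kneip (2004), referred to below as GHK, first use a kernel diagnostic to select a short window, and then estimate $i_0$ by fitting a step function within that window. Their Theorem 1 identifies the limit of $\hat i_0-i_0$ as the minimiser of a two-sided random walk. Their main result, Theorem 2, states that for absolutely continuous errors the residual bootstrap reproduces this limit. Here we prove Theorem 2 under weaker smoothness assumptions than theirs, and Theorem 1 whenever the minimiser is almost surely unique, that is, whenever its limit is well defined.

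The argument has three parts. First, comparing the fitted step function with the true one shows that the two fitted levels are consistent, before anything is known about $\hat i_0$. Secondly, with these levels held fixed, $\hat i_0-i_0$ minimises a walk that differs from the limiting walk by $o_P(1)|m|$, uniformly in the position $m$. Thirdly, the limiting walk rises at least linearly from its minimum, so such a perturbation leaves the minimiser exactly where it was. Tightness of $\hat i_0-i_0$ is thus a conclusion rather than a preliminary step. We need no expansion of the profiled sum of squares, no separation of near from distant split points, and no argmax continuity theorem. One proposition covers both the sample and the resample.

The outline in GHK takes the behaviour of the diagnostic from Gijbels *et al.* (1999). It expands the profiled criterion near $i_0$, bounds it separately elsewhere, and repeats the argument for the bootstrap. Seijo and Sen (2011) remarked that this is not a complete proof. They gave full proofs for a piecewise-constant curve and other resampling schemes, proceeding through consistency, rates, weak convergence in a Skorohod space and an argmax theorem. Their negative findings on the residual bootstrap concern the unconditional law of the estimated location, not that of the index. Cho and Kirch (2022) justified a bootstrap for moving-sum estimators of changes in a piecewise-constant mean. We know of no other complete proof for the procedure of GHK.

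The random-walk limit goes back to Hinkley (1970); for nonparametric regression see Loader (1996) and Müller and Song (1997). Our tools are also familiar. The comparison of fits is the basic inequality of least squares (van de Geer (2000)), and estimation with the levels held fixed is studied by Kaul *et al.* (2020). The persistence of a sharp minimum under perturbation is well known in stochastic programming (Shapiro and Homem-de-Mello (2000)). Coupling proofs for the bootstrap are due to Bickel and Freedman (1981), and truncation is a standard route to uniform consistency of kernel smoothers (Mack and Silverman (1982)). The simplification comes from combining these ideas.

Sections 2 and 3 recall the estimator and the bootstrap. Section 4 states the results, and Appendix A proves them.

## 2. Point estimation

### 2.1. Model

The data $\mathcal X=\{(X_1,Y_1),\dots,(X_n,Y_n)\}$ satisfy

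$$Y_j=g(X_j)+\varepsilon_j,\qquad g(x)=g_0(x)+\Delta\,\mathbf 1(x>x_0),\tag{1}$$

where $g_0$ is continuous on $[0,1]$, $0<x_0<1$ and $\Delta\neq0$. The errors have distribution function $F$. Write $\mathbf X=(X_1,\dots,X_n)$ and $i_0=\max\{j:X_j\le x_0\}$, and let $a_1=g_0(x_0)$ and $a_2=a_1+\Delta$ be the levels on the two sides of the jump.

### 2.2. Estimation of $x_0$

Let $K$ be a kernel supported on $[-v,v]$, let $h$ be a bandwidth, and fix $t>0$. The estimator of GHK is computed as follows.

**Step 1.** Choose $\tilde x_0\in(vh,1-vh)$ to maximise $|D(x,h)|$, where

$$D(x,h)=\frac{\partial}{\partial x}\,\frac{\sum_jK\{(x-X_j)/h\}Y_j}{\sum_jK\{(x-X_j)/h\}}.\tag{2}$$

**Step 2.** Let $\mathcal N=\{j:|X_j-\tilde x_0|\le th\}$. Choose $(\hat i_0,\hat\theta_1,\hat\theta_2)$, with $\hat i_0\in\mathcal N$, to minimise

$$S(i,\theta_1,\theta_2)=\sum_{j\in\mathcal N,\,j\le i}(Y_j-\theta_1)^2+\sum_{j\in\mathcal N,\,j>i}(Y_j-\theta_2)^2,\tag{3}$$

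and put $\hat x_0=\frac12(X_{\hat i_0}+X_{\hat i_0+1})$.

Ties in either step may be broken by any rule. An estimator that is undefined may be given any value; the proofs show that this happens with probability tending to 0.

### 2.3. The limit distributions

Let $\zeta_m$, $m\in\mathbb Z$, be independent with distribution $F$. Define a walk by $W(0)=0$ and

$$W(m)-W(m-1)=\begin{cases}\Delta(\zeta_m+\frac12\Delta)&\text{if }m\ge1,\\ \Delta(\zeta_m-\frac12\Delta)&\text{if }m\le0.\end{cases}\tag{4}$$

The process maximised in GHK is $-2W$. By the strong law, $W(m)/|m|\to\frac12\Delta^2$ almost surely as $|m|\to\infty$. Hence the set $\mathcal M$ of minimisers of $W$ is finite and nonempty. Put $M=\min\mathcal M$.

When the minimiser is unique we shall prove that

$$\sum_m\big|P(\hat i_0-i_0=m\mid\mathbf X)-P(M=m)\big|\to0.\tag{5}$$

For a random design with density $f$ it will follow that, unconditionally,

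$$nf(x_0)(\hat x_0-x_0)\to\tfrac12(\Pi_M+\Pi_{M+1})\tag{6}$$

in distribution. Here $\dots<\Pi_{-1}<\Pi_0<0<\Pi_1<\cdots$ are the points of a unit-rate Poisson process independent of $M$. Written in terms of spacings, this is formula (7) of GHK, in which the lower summation limit $M-1$ should read $M+1$.

## 3. Interval estimation

The intervals of GHK are obtained from the following algorithm.

**Part 1.** (*Residuals.*) Compute a local linear estimator $\hat g$, with kernel $K_1$ and bandwidth $h_1$, separately on $[0,\hat x_0]$ and $(\hat x_0,1]$. Centre the residuals $Y_j-\hat g(X_j)$ at their mean, and call the results $\hat\varepsilon_j$.

**Part 2.** (*Resampling.*) Draw $\varepsilon_1^*,\dots,\varepsilon_n^*$ independently from the empirical distribution $\hat F$ of the $\hat\varepsilon_j$, and set $Y_j^*=\hat g(X_j)+\varepsilon_j^*$.

**Part 3.** (*The interval.*) Apply Steps 1 and 2 to the pairs $(X_j,Y_j^*)$, with the same $h$ and $t$, to obtain $\hat i_0^*$. Find a shortest range $[m_1,m_2]$ that contains $\hat i_0^*-\hat i_0$ with at least the nominal probability, given $\mathcal X$. Report $[X_{\hat i_0-m_2},X_{\hat i_0-m_1+1}]$.

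The consistency property to be proved is that, in probability,

$$\sum_m\big|P(\hat i_0^*-\hat i_0=m\mid\mathcal X)-P(\hat i_0-i_0=m\mid\mathbf X)\big|\to0.\tag{7}$$

This implies both (9) and (10) of GHK, which have a supremum in place of the sum.

## 4. Summary of theoretical properties

We work under model (1) and the following conditions.

**Condition 1.** (i) Either $X_j=(j+c_0)/n$ with $c_0\in[-1,0]$, in which case we put $f\equiv1$, or the $X_j$ are the order statistics of a random sample from a density $f$ on $[0,1]$ that is continuous and strictly positive there.

(ii) The errors are independent and identically distributed, and independent of the design. They have mean zero, and $E|\varepsilon_1|^\gamma<\infty$ for some $\gamma>2$.

**Condition 2.** The kernel $K$ is continuously differentiable, vanishes outside $[-v,v]$, and satisfies $K(0)>K(x)\ge0$ for $x\ne0$.

**Condition 3.** We have $h\to0$ and $\liminf n^\tau h>0$ for some $\tau\in(0,1-1/\gamma)$.

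**Condition 4.** The walk $W$ has almost surely only one minimiser.

Condition 4 holds if $F$ is continuous, since then $W(m)-W(m')$ has a continuous distribution whenever $m\ne m'$.

**Theorem 1.** *Assume Conditions 1–3, and construct $W$ with $\zeta_m=\varepsilon_{i_0+m}$ for $1\le i_0+m\le n$. Then $P(\hat i_0-i_0\in\mathcal M\mid\mathbf X)\to1$. If Condition 4 also holds then (5) is true, and so is (6) when the design is random. For random design, the conditional statements hold almost surely.*

The bootstrap requires one further assumption.

**Condition 5.** The kernel $K_1$ is a continuous, symmetric probability density vanishing outside $[-v,v]$. The bandwidth $h_1$ satisfies Condition 3, possibly with a different exponent.

**Theorem 2.** *Under Conditions 1–5, (7) holds for both regular and random design.*

The hypotheses of Theorem 2 of GHK imply ours. They take $g=g_1+g_2\mathbf 1(\cdot>x_0)$ with $g_1$ and $g_2$ differentiable, which is (1) with $\Delta=g_2(x_0)$. (Their condition '$g(x_0)\ne0$' is to be read as $g_2(x_0)\neq0$.) They also ask more smoothness of $f$, $K$ and $K_1$, and take $F$ absolutely continuous.

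Their Theorem 1 does not list Condition 4, but its limit is ambiguous without it. The difficulty caused by ties is known; see Ferger (2004) and Cho and Kirch (2022). Appendix A.5 shows that no tie-breaking convention for $M$ restores (5) in general. The first assertion of our Theorem 1 holds with or without ties.

## Appendix A. Technical arguments

Below, $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. We use three classical inequalities for the partial sums $R_m$ of independent and identically distributed variables with mean zero and variance $\sigma^2$. For $u>0$, those of Kolmogorov and of Hájek and Rényi (1955) give

$$P\Big(\max_{j\le m}|R_j|>u\Big)\le\frac{m\sigma^2}{u^2},\qquad P\Big(\sup_{m\ge1}\frac{|R_m|}m>u\Big)\le\frac{2\sigma^2}{u^2}.$$

If the summands are bounded in absolute value by $B$, Bernstein's inequality gives

$$P(|R_m|>u)\le2\exp\{-u^2/(2m\sigma^2+\tfrac23Bu)\}.$$

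### A.1. Kernel sums

Choose $\beta<1-1/\gamma$ larger than the exponents $\tau$ of the bandwidths in use. Cut $[0,1]$ into $L=\lceil n^\beta\rceil$ equal intervals, called *cells*, and put $\ell=n/L$. Then $Lh\to\infty$ and $Lh_1\to\infty$. Uniformly over cells $Q$,

$$\#\{j:X_j\in Q\}=n\int_Qf+o(\ell).\tag{8}$$

This is clear for regular design. For random design, Bernstein's inequality bounds the probability of a deviation $\eta\ell$ in some cell by $2Le^{-c\ell}$, for each $\eta>0$. These bounds are summable in $n$, so (8) holds almost surely.

We now condition on the designs, and treat them as fixed and satisfying (8). In particular, for large $n$ every cell contains between $c\ell$ and $C\ell$ design points.

To treat sample and resample together, consider responses $y_j=\mu_j+e_j$, depending on $n$, with the following properties.

**(A)** The $\mu_j$ are nonrandom and $\max_j|\mu_j-g_n(X_j)|\to0$, where $g_n=g_0+\Delta\mathbf 1(\cdot>x_n)$ and $x_n\to x_0$. We put $k=\max\{j:X_j\le x_n\}$.

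**(B)** The pairs $(e_{k+m},\zeta_m)$, $m\in\mathbb Z$, are independent and identically distributed, with $\zeta_0\sim F$. Moreover $Ee_k=0$, $E|e_k|^\gamma=O(1)$ and $E(e_k-\zeta_0)^2\to0$.

The next two results, and their proofs, remain valid if $n$ runs through a subsequence.

**Lemma 1.** *Assume (A) and (B). Let $b$ be $h$ or $h_1$, and let $\phi$ be continuous and vanish outside $[-v,v]$. Uniformly in $x\in[0,1]$ and in intervals $J\subset[0,1]$,*

$$\frac1{nb}\sum_{X_j\in J}\phi\Big(\frac{x-X_j}b\Big)y_j=f(x)\int_{x-bu\in J}\phi(u)\,g_n(x-bu)\,du+o_P(1).\tag{9}$$

*The same holds with $y_j$ and $g_n$ replaced by 1.*

*Proof.* Choose $\kappa\in(1/\gamma,1-\beta)$ and put $e_j'=e_j\mathbf 1(|e_j|\le n^\kappa)$. The probability that $e_j'\ne e_j$ for some $1\le j\le n$ is at most $Cn^{1-\gamma\kappa}\to0$. Also $Ee_j'\to0$ and $E(e_j')^2\le C$. By Bernstein's inequality, the sum of $e_j'$, or of $|e_j'|$, over a cell deviates from its mean by more than $\eta\ell$ with probability at most $2\exp(-cn^{1-\beta-\kappa})$. There are at most $n$ cells, so

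$$\max_Q\Big|\sum_{X_j\in Q}e_j\Big|=o_P(\ell),\qquad\max_Q\sum_{X_j\in Q}|e_j|=O_P(\ell).\tag{10}$$

Suppose that a cell $Q$ lies in $J$ and does not contain $x_n$. Both $\phi\{(x-\cdot)/b\}$ and $g_n$ vary by $o(1)$ over $Q$. Hence (A), (8) and (10) give, uniformly,

$$\sum_{X_j\in Q}\phi\Big(\frac{x-X_j}b\Big)y_j=n\int_Q\phi\Big(\frac{x-z}b\Big)g_n(z)f(z)\,dz+o_P(\ell).$$

Only $O(bL)$ such cells meet $[x-vb,x+vb]$. At most three other cells meet $J$, and they contribute $O_P(\ell)$ to the sum and to the integral. The total error is therefore $o_P(bL\ell)+O_P(\ell)=o_P(nb)$. Substituting $z=x-bu$ and using the uniform continuity of $f$ gives (9). The proof for constant responses is the same. ∎

### A.2. The estimator and the walk

**Proposition 1.** *Assume Conditions 1–3, (8), (A) and (B). Let $\hat\imath$ be the index obtained by applying Steps 1 and 2 to the pairs $(X_j,y_j)$. Then $P(\hat\imath-k\in\mathcal M)\to1$.*

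*Proof.* *(a) The window.* For $r=0,1$, let $A_r$ and $B_r$ be the left-hand side of (9) with $\phi=K^{(r)}$, $b=h$ and $J=[0,1]$, for responses 1 and $y_j$ respectively. Then $hD=B_1/A_0-B_0A_1/A_0^2$. Since $\int K'=0$, Lemma 1 gives, uniformly on $(vh,1-vh)$,

$$A_0=f(x)\int K+o(1),\qquad A_1=o(1),\qquad B_0=O_P(1),$$

$$B_1=f(x)\Delta\int_{-\infty}^{(x-x_n)/h}K'(u)\,du+o_P(1).$$

Consequently

$$hD(x,h)=\Delta K\Big(\frac{x-x_n}h\Big)\Big/\int K+o_P(1)$$

uniformly. Now $\sup_{|u|\ge t/2}K(u)<K(0)$. So, with probability tending to 1, $|D|$ attains its maximum, and does so only within $th/2$ of $x_n$. Put $N=nh$. On this event, (8) shows that

$$\{j:|j-k|\le cN\}\subset\mathcal N\subset\{j:|j-k|\le CN\}.\tag{11}$$

We work on this event from now on. Let $s_j=a_1$ for $j\le k$ and $s_j=a_2$ for $j>k$. By (A), uniformly in $j\in\mathcal N$,

$$y_j=s_j+e_j+o(1).\tag{12}$$

*(b) The levels.* Let $\hat s_j$ equal $\hat\theta_1$ for $j\le\hat\imath$ and $\hat\theta_2$ for $j>\hat\imath$, and take norms and inner products over $\mathcal N$. The least-squares property $\|y-\hat s\|\le\|y-s\|$ rearranges to

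$$\|\hat s-s\|^2\le2\langle y-s,\hat s-s\rangle.$$

The vector $\hat s-s$ is constant on each of at most three intervals that partition $\mathcal N$. The Cauchy–Schwarz inequality and (12) therefore give

$$\|\hat s-s\|^2\le12\max_I\frac1{|I|}\Big\{\sum_{j\in I}(y_j-s_j)\Big\}^2\le24\,\max_{j\in\mathcal N}|e_j|\,\max_I\Big|\sum_{j\in I}e_j\Big|+o(N),$$

where $I$ runs over subintervals of $\mathcal N$. By (11), the last two maxima are bounded by the corresponding maxima over a nonrandom range of $O(N)$ indices. They are thus $O_P(N^{1/\gamma})$, by Markov's inequality, and $O_P(N^{1/2})$, by Kolmogorov's. As $\gamma>2$, we obtain $\|\hat s-s\|^2=o_P(N)$.

The window contains at least $cN$ indices on each side of $k$. So it contains indices $j\le k<j'$ with $\hat s_j=a_1+o_P(1)$ and $\hat s_{j'}=a_2+o_P(1)$. These two values differ with probability tending to 1, and must then be $\hat\theta_1$ and $\hat\theta_2$, in that order. Hence

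$$\hat\theta_1\to a_1\quad\text{and}\quad\hat\theta_2\to a_2\quad\text{in probability.}\tag{13}$$

*(c) The index.* Put $\bar\theta=\frac12(\hat\theta_1+\hat\theta_2)$. Moving the split from $i-1$ to $i$ changes $S(\cdot,\hat\theta_1,\hat\theta_2)$ by

$$(y_i-\hat\theta_1)^2-(y_i-\hat\theta_2)^2=2(\hat\theta_2-\hat\theta_1)(y_i-\bar\theta).$$

By (13), $\hat\theta_2-\hat\theta_1$ has the sign of $\Delta$ with probability tending to 1. In that case $\hat m=\hat\imath-k$ minimises, over $k+m\in\mathcal N$, the walk $V$ defined by

$$V(0)=0,\qquad V(m)-V(m-1)=\Delta(y_{k+m}-\bar\theta).\tag{14}$$

By (12) and (13), this increment differs from that in (4) by $\Delta(e_{k+m}-\zeta_m)+o_P(1)$, uniformly over the window. The differences $e_{k+m}-\zeta_m$ have mean zero and variance tending to 0. Applying the Hájek–Rényi inequality to them, on each side of 0, we find $\delta_n=o_P(1)$ such that

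$$|V(m)-W(m)|\le\delta_n|m|\qquad\text{whenever }k+m\in\mathcal N.\tag{15}$$

Now define

$$\rho=\inf_{m\notin\mathcal M}\frac{W(m)-W(M)}{|m|+|M|}.$$

Each ratio is positive, and the ratios tend to $\frac12\Delta^2$ as $|m|\to\infty$. So $\rho>0$ almost surely. The distribution of $(\rho,M)$ does not depend on $n$. Therefore, with probability tending to 1, both $\delta_n<\rho$ and $k+M\in\mathcal N$. Then $V(\hat m)\le V(M)$, and (15) yields

$$W(\hat m)-W(M)\le\delta_n(|\hat m|+|M|).$$

Since $\delta_n<\rho$, this forces $\hat m\in\mathcal M$. ∎

### A.3. Proof of Theorem 1

Apply Proposition 1 with $x_n=x_0$, $\mu_j=g(X_j)$ and $e_{i_0+m}=\zeta_m$. This proves the first assertion. Under Condition 4 it says that $P(\hat i_0-i_0\ne M\mid\mathbf X)\to0$. The conditional distribution of $M$ does not depend on $\mathbf X$, so (5) follows.

For (6), let the design be random again, and put $\Pi_{n,m}=nf(x_0)(X_{i_0+m}-x_0)$. With probability tending to 1,

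$$nf(x_0)(\hat x_0-x_0)=\tfrac12(\Pi_{n,M}+\Pi_{n,M+1}),$$

where $M$ is independent of the design. The numbers of points $\Pi_{n,m}$ in disjoint bounded intervals are multinomial. They converge to independent Poisson variables whose means are the lengths of the intervals. Hence $(\Pi_{n,m},\Pi_{n,m+1})\to(\Pi_m,\Pi_{m+1})$ in distribution for each fixed $m$. Conditioning on $M$ gives (6). ∎

### A.4. Proof of Theorem 2

It suffices to prove (7) for fixed designs satisfying (8); the random case then follows by bounded convergence. We shall verify (A) and (B) for the resample.

*The fitted curve.* Theorem 1 gives $\hat i_0-i_0=O_P(1)$. Since each cell contains at least $c\ell\to\infty$ design points, $\hat x_0-x_0=O_P(1/L)=o_P(h_1)$. Put $\bar g=g_0+\Delta\mathbf 1(\cdot>\hat x_0)$. We claim that

$$\sup_x|\hat g(x)-\bar g(x)|\to0\quad\text{in probability.}\tag{16}$$

Let $J$ be whichever of $[0,\hat x_0]$ and $(\hat x_0,1]$ contains $x$. Write $p(u)=(1,u)^{\mathsf T}$ and $u_j=(x-X_j)/h_1$. By definition, $\hat g(x)$ is the first component of $G^{-1}H$, where

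$$G=\frac1{nh_1}\sum_{X_j\in J}K_1(u_j)p(u_j)p(u_j)^{\mathsf T},\qquad H=\frac1{nh_1}\sum_{X_j\in J}K_1(u_j)p(u_j)Y_j.$$

Let $\Gamma=\int K_1pp^{\mathsf T}$, the integral being over those $u\in[-v,v]$ with $x-h_1u\in J$. On this range $g(x-h_1u)=\bar g(x)+o(1)$, except on a set of length at most $|\hat x_0-x_0|/h_1=o_P(1)$. Lemma 1 is uniform in $J$, so it applies to our random interval. It gives, uniformly in $x$,

$$G=f(x)\Gamma+o(1),\qquad H=f(x)\,\bar g(x)\,\Gamma\,(1,0)^{\mathsf T}+o_P(1).$$

With probability tending to 1, the range of integration contains $[0,v]$ or $[-v,0]$ for every $x$. The integral of $K_1pp^{\mathsf T}$ over either half is positive definite, because $K_1$ is a symmetric density. Thus $\Gamma^{-1}$ is uniformly bounded, and (16) follows.

*The residuals.* An uncentred residual differs from $\varepsilon_j$ by $g(X_j)-\hat g(X_j)$. By (16) this is uniformly $o_P(1)$, except at $|\hat i_0-i_0|=O_P(1)$ indices, where it is $\pm\Delta+o_P(1)$. The mean of the residuals is therefore $o_P(1)$, and

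$$n^{-1}\sum_j|\hat\varepsilon_j-\varepsilon_j|^\gamma\to0\quad\text{in probability.}\tag{17}$$

*The coupling.* Every subsequence has a further subsequence along which the following hold almost surely: $\hat x_0\to x_0$; the convergences (16) and (17); $n^{-1}\sum_j|\varepsilon_j|^\gamma\to E|\varepsilon_1|^\gamma$; and uniform convergence of the empirical distribution function of the $\varepsilon_j$ to $F$. Fix a data sequence with these properties.

Then (A) holds with $\mu_j=\hat g(X_j)$, $x_n=\hat x_0$ and $k=\hat i_0$. Furthermore $\hat F$ has mean zero and bounded $\gamma$th absolute moment, and it converges weakly to $F$. Take independent uniform variables $U_m$ on $(0,1)$, and use quantile functions to set

$$e_{k+m}=\hat F^{-1}(U_m),\qquad\zeta_m=F^{-1}(U_m).$$

The difference $e_k-\zeta_0$ tends to 0 almost surely and is bounded in $L^\gamma$, so it tends to 0 in $L^2$. This is (B).

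The variables $y_j=\mu_j+e_j$ have the conditional distribution of the $Y_j^*$. Proposition 1 and Condition 4 now give

$$\sum_m\big|P(\hat i_0^*-\hat i_0=m\mid\mathcal X)-P(M=m)\big|\to0$$

almost surely along the chosen subsequence, and hence in probability along the full sequence. Together with (5), this proves (7). ∎

### A.5. An example with ties

This example is not used in the proofs above. Take regular design, $h=n^{-1/4}$, errors equal to $\pm\frac12$ with equal probabilities, and

$$g(x)=\lambda|x-x_0|+\mathbf 1(x>x_0),\qquad\lambda=\pm1.$$

Conditions 1–4 of GHK hold, and $a_1$, $a_2$ and $F$ do not depend on $\lambda$. The increments (4) are 0 or 1 for $m\ge1$, and 0 or $-1$ for $m\le0$. So $\mathcal M$ is an interval containing 0, and it differs from $\{0\}$ with probability $\frac34$. Whenever $m-1$ and $m$ both lie in $\mathcal M$, we have $Y_{i_0+m}=\frac12+O_P(n^{-1})$.

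Each $\hat\theta_r$ is the average of the responses on one side of $\hat i_0=i_0+O_P(1)$. By Kolmogorov's inequality, the errors and the $O_P(1)$ misplaced points contribute $O_P\{(nh)^{-1/2}\}=o_P(h)$ to this average. The window extends at least $th/2$ on each side of $x_0$, so the average of $|X_j-x_0|$ on either side is at least $th/4+o_P(h)$. Hence $\lambda(\bar\theta-\frac12)\ge th/5$ with probability tending to 1.

The walk (14) is then strictly decreasing on $\mathcal M$ if $\lambda=1$, and strictly increasing if $\lambda=-1$. By Theorem 1, $\hat i_0-i_0$ converges in distribution to $\max\mathcal M$ in the first case and to $\min\mathcal M$ in the second. These distributions differ. So, without Condition 4, there need be no limit determined by $a_1$, $a_2$ and $F$ alone.

## References

BICKEL, P. J. AND FREEDMAN, D. A. (1981). Some asymptotic theory for the bootstrap. *Ann. Statist.* **9**, 1196–1217.

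CHO, H. AND KIRCH, C. (2022). Bootstrap confidence intervals for multiple change points based on moving sum procedures. arXiv:2106.12844.

FERGER, D. (2004). A continuous mapping theorem for the argmax-functional in the non-unique case. *Statist. Neerlandica* **58**, 83–96.

GIJBELS, I., HALL, P. AND KNEIP, A. (1999). On the estimation of jump points in smooth curves. *Ann. Inst. Statist. Math.* **51**, 231–251.

GIJBELS, I., HALL, P. AND KNEIP, A. (2004). Interval and band estimation for curves with jumps. *J. Appl. Prob.* **41A**, 65–79.

HÁJEK, J. AND RÉNYI, A. (1955). Generalization of an inequality of Kolmogorov. *Acta Math. Acad. Sci. Hungar.* **6**, 281–283.

HINKLEY, D. V. (1970). Inference about the change-point in a sequence of random variables. *Biometrika* **57**, 1–17.

KAUL, A., FOTOPOULOS, S. B., JANDHYALA, V. K. AND SAFIKHANI, A. (2020). Inference on the change point in high dimensional time series models via plug in least squares. arXiv:2007.01888.

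LOADER, C. (1996). Change point estimation using nonparametric regression. *Ann. Statist.* **24**, 1667–1678.

MACK, Y. P. AND SILVERMAN, B. W. (1982). Weak and strong uniform consistency of kernel regression estimates. *Z. Wahrscheinlichkeitsth.* **61**, 405–415.

MÜLLER, H.-G. AND SONG, K.-S. (1997). Two-stage change-point estimators in smooth regression models. *Statist. Prob. Lett.* **34**, 323–335.

SEIJO, E. AND SEN, B. (2011). Change-point in stochastic design regression and the bootstrap. *Ann. Statist.* **39**, 1580–1607.

SHAPIRO, A. AND HOMEM-DE-MELLO, T. (2000). On the rate of convergence of optimal solutions of Monte Carlo approximations of stochastic programs. *SIAM J. Optim.* **11**, 70–86.

VAN DE GEER, S. (2000). *Empirical Processes in M-Estimation*. Cambridge University Press.
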